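# The Causal Graphs of Probabilistic Programs Are Exactly the $\Sigma^0_2$ Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Icard showed that every computably enumerable (c.e.) graph is the causal graph of a program, and stated that probabilistic programs define no others. We show that probabilistic programs, which may fail to halt, define exactly the $\Sigma^0_2$ graphs. Each such graph, cyclic or not, is defined by a program over natural-number variables that halts with probability at least $1-\varepsilon$ and for which, under every intervention and given that it halts, conditional independence coincides with d-separation. Programs that halt almost surely under every intervention define exactly the c.e. graphs, and can be chosen with the same property. We also characterize the causal graphs of programs that always halt, both for natural-number variables and for binary variables.

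## 1 Motivation

A program can answer hypothetical questions: we clamp some of its variables, let it run, and inspect the others. Icard [10] built a theory of causal models on this operation. A variable $X_i$ is a direct cause of $X_j$ if, with everything but $X_j$ clamped, the value chosen for $X_i$ can make a difference to $X_j$. His main expressivity result is that every c.e. graph arises in this way [10, Prop. 2]. He also states that exactly the same graphs arise from probabilistic programs, which he allows to diverge with positive probability [10, §3].

We strengthen the first result in two respects, and in doing so correct the second statement. To begin with, probabilistic programs define more graphs.

**Example 1.** Write $[\varphi]$ for $1$ if $\varphi$ holds and $0$ otherwise. Fix a deterministic machine $\mathsf M$, draw $m\in\mathbb N$ with probability $2^{-m-1}$, and toss a fair coin. On heads, set $X_1:=[X_0=2]$. On tails, first run $\mathsf M$ on input $m$ and then set $X_1:=[X_0\neq2]$. If $\mathsf M$ halts on all inputs, $X_1$ is a fair bit whatever the value of $X_0$. Otherwise the two branches do not balance. So $X_0$ directly causes $X_1$ just when $\mathsf M$ diverges on some input, a condition that is not semi-decidable.

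In addition, the graph can be made to govern the program's behavior under all interventions. This is not automatic.

**Example 2.** A program that writes one coin toss to both $X_0$ and $X_1$ has a causal graph with no edges, although its outputs are perfectly correlated. The program used to prove [10, Prop. 2] has no output at all when left alone, since it diverges on the all-zero state.

Call a program *exact* if its halting probability is the same under all interventions, its output distributions factor along its causal graph, and their conditional independences are precisely the d-separations (Definition 3). Our results on graphs, for variables ranging over $\mathbb N$, are as follows.

| Requirement under every intervention | Causal graphs | Can always be realized by |
|---|---|---|
| None | All $\Sigma^0_2$ graphs | An exact program halting with probability at least $1-\varepsilon$ |
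| Halts almost surely | All c.e. graphs | An exact program halting almost surely |
| Halts on every random tape | The c.e. graphs in which one finite set meets every nonempty parent set | A deterministic program that always halts |

We also determine the three classes for binary variables, and we take up a question from [10, §3.2] about random bits that affect more than one variable.

Later work on this framework has axiomatized its conditional logic [6, 7] and matched temporally ordered simulations with computable structural equation models [8]. To our knowledge, [10, Prop. 2] has remained the strongest result on which graphs occur. Kaminski and Katoen [11] proved that almost-sure termination is $\Pi^0_2$-complete, and Example 1 borrows their device of running a machine on a random input.

The link between d-separation and independence has been studied mainly for finite graphs. For acyclic graphs, distributions with no further independences exist and are typical [3, 5, 13]. We take from [5, 13] the strategy of reducing a connection to a tree, and from [13] the use of generic parameters. For cyclic graphs, Spirtes [16] treats linear models. Discrete models were treated by Pearl and Dechter [15], with corrections by Neal [14] and by Forré and Mooij [4]. Our soundness argument adapts the factorization method of [12], as used in [4, 16]. The additional difficulties here are that the graph is infinite, its edges cannot be enumerated, and one computable choice of parameters must serve for uncountably many conditioning sets.

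## 2 Programs and Their Causal Graphs

Let $\Omega$ be the countable set of sequences in $\mathbb N^{\mathbb N}$ with finitely many nonzero entries. A *program* is a Turing machine with a tape holding the variables $X_0,X_1,\dots$, a work tape, and a tape of fair random bits. As in [10], the variable tape always encodes a state in $\Omega$. Interventions do not affect the work tape.

**Definition 1** ([10])**.** An *intervention* is a pair $(I,z)$, where $I\subseteq\mathbb N$ is computable and $z\in\Omega$ vanishes outside $I$. Under it, a program starts in state $z$ and all writes to $X_i$ with $i\in I$ are ignored. The other variables are *free*.

A program *halts almost surely* if it does so under every intervention. It is *total* if it halts under every intervention on every random tape.

**Definition 2** ([10])**.** Let $\kappa_j(u\mid x)$ be the probability of halting with $X_j=u$ when every other variable is held at its value in $x\in\Omega$. The *causal graph* has an edge $i\to j$ if $\kappa_j(\cdot\mid x)\neq\kappa_j(\cdot\mid x')$ for some $x,x'\in\Omega$ that differ only at $i$.

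Accordingly, a *graph* is an irreflexive relation on $\mathbb N$. Cycles, including two-cycles, are allowed. We write $\mathrm{pa}(j)$ for the set of parents of $j$. Any two states differ in finitely many places, so changing one coordinate at a time gives
$$\kappa_j(\cdot\mid x)=\kappa_j(\cdot\mid x')\quad\text{whenever $x$ and $x'$ agree on }\mathrm{pa}(j).\tag{1}$$

A graph is $\Sigma^0_2$ if there is a c.e. set $W\subseteq\mathbb N^3$ such that
$$i\to j\iff (i,j,m)\notin W\text{ for some }m.\tag{2}$$
The graph is c.e. exactly when $W$ can be chosen decidable.

**Proposition 1.** The causal graph of any program is $\Sigma^0_2$. If the program halts almost surely, the graph is c.e.

*Proof.* The numbers $\kappa_j(u\mid x)$ are uniformly approximable from below. We have $i\to j$ iff there are $x,x'$ differing only at $i$, a value $u$, and a rational $q$ with
$$\kappa_j(u\mid x)\le q<\kappa_j(u\mid x').$$
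The first inequality is $\Pi^0_1$ and the second is $\Sigma^0_1$. If the program halts almost surely, then $\kappa_j(u\mid x)=1-\sum_{u'\ne u}\kappa_j(u'\mid x)$ is also approximable from above. We may then make the first inequality strict and obtain a $\Sigma^0_1$ condition. □

We use one earlier result about programs ([9]; see [10, Prop. 3]). An *enumerable semi-measure* $P$ on a set of coded finite objects assigns them nonnegative masses that sum to at most $1$ and are uniformly approximable from below. Every such $P$ has a *sampler*: a probabilistic machine that returns each $y$ with probability exactly $P(y)$. We always run samplers on the work tape.

### 2.1 Exact Programs

A *walk* is a finite sequence of vertices with a chosen edge, in either direction, between consecutive ones. A *path* is a walk without repeated vertices. An inner occurrence of a vertex is a *collider* if both adjacent edges point into it. All other occurrences, including the endpoints, are *non-colliders*.

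A walk is *open* given $C$ if its non-colliders lie outside $C$ and each collider has a descendant in $C$. Here every vertex counts as its own descendant. The set $C$ *d-separates* $A$ from $B$ if no path from $A$ to $B$ is open given $C$.

**Definition 3.** A program with causal graph $G$ is *exact* if there is $h>0$ such that the following hold under every intervention $(I,z)$. Write $U=\mathbb N\setminus I$ and $K_j=\kappa_j/h$, and let $Q$ be the distribution of the final state given that the program halts.

- **(E1)** The program halts with probability $h$.
- **(E2)** $Q(x)=\prod_{j\in U}K_j(x_j\mid x)$ for every $x\in\Omega$ agreeing with $z$ on $I$.
- **(E3)** For all pairwise disjoint $A,B,C\subseteq U$, the variables $X_A$ and $X_B$ are independent given $X_C$ under $Q$ iff $C$ d-separates $A$ from $B$ in the induced subgraph $G[U]$.

The sets in (E3) may be infinite and need not be computable. Since $\Omega$ is countable, $X_A$, $X_B$ and $X_C$ are nevertheless discrete random variables.

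## 3 Defining Every $\Sigma^0_2$ Graph

**Theorem 1.** Let $G$ be a graph and let $\varepsilon\in(0,1)$ be rational.

1. $G$ is the causal graph of a program iff $G$ is $\Sigma^0_2$. In that case it is the causal graph of an exact program with $h\ge1-\varepsilon$.
2. $G$ is the causal graph of an almost surely halting program iff $G$ is c.e. In that case it is the causal graph of an exact program with $h=1$.

In particular, there is a single program whose relation of direct causation is $\Sigma^0_2$-complete.

Proposition 1 gives necessity in both parts. The rest of this section constructs the program and verifies its properties.

### 3.1 Generic Weights

We first choose probabilities that rule out accidental independences. Let $\alpha$ range over the finitely supported sequences in $\{0,1,2\}^{\mathbb N}$, and put $|\alpha|=\sum_n\alpha_n$. Call a formal series $\sum_\alpha c_\alpha s^\alpha$ in indeterminates $s_0,s_1,\dots$ *tame* if its coefficients are integers with $|c_\alpha|\le4^{|\alpha|}$. The coefficients need not be computable.

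**Lemma 1.** For every rational $\delta\in(0,1/16]$ there is a uniformly computable sequence of reals $0<t_n\le\delta2^{-n-1}$ at which every nonzero tame series converges absolutely to a nonzero value.

*Proof.* The Lindemann–Weierstrass theorem [2, Ch. 1] says that if algebraic numbers are linearly independent over $\mathbb Q$, their exponentials are algebraically independent. Hence the numbers $\theta_n=\exp(-\sqrt{p_n})$, where $p_n$ runs through the primes, are algebraically independent. We set $t_n=q_n\theta_n$ for positive rationals $q_n$ chosen recursively.

There are finitely many nonzero tame polynomials in $s_0,\dots,s_{n-1}$, and none vanishes at $t_0,\dots,t_{n-1}$. So we can compute a rational $\eta_n\in(0,1]$ that bounds all their absolute values from below. Put
$$q_n=\delta2^{-n-1}\min_{k\le n}\eta_k.$$
Then $\sum_{k\ge n}t_k\le\delta\eta_n$ for every $n$.

Let $b_k=4t_k+16t_k^2\le5t_k$. Absolute convergence follows from
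$$\sum_\alpha4^{|\alpha|}t^\alpha=\prod_k(1+b_k)\le e^{5\delta}<2.$$
Given a nonzero tame series, choose $n$ so that its terms in $s_0,\dots,s_{n-1}$ alone form a nonzero polynomial. At $t$ this polynomial has absolute value at least $\eta_n$. Every other term involves some $s_k$ with $k\ge n$, so their absolute values sum to at most $\sum_{k\ge n}2b_k\le10\delta\eta_n<\eta_n$. □

### 3.2 The Program

Fix $W$ as in (2), taking it decidable in part 2 of the theorem. The *labels* for a vertex $j$ are the tuples $(j,v)$ and $(j,v,i,m)$ with $v\ge1$, $i\ne j$ and $m\in\mathbb N$. Number all labels computably, and give them the weights $t_\lambda$ from Lemma 1 with $\delta=\varepsilon/16$.

The *rules* for $j$ are listed below. Rules with different labels count as different even when they compute the same function.

| Rule | Value in state $x$ | Weight | Available |
|---|---|---|---|
| null | $0$ | $1$ | always |
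| constant | $v$ | $t_{(j,v)}$ | always |
| positive | $v\,[x_i=v+1]$ | $t_{(j,v,i,m)}$ | always |
| negative | $v\,[x_i\ne v+1]$ | $t_{(j,v,i,m)}$ | if $(i,j,m)\in W$ |

We call $v$ the *level* of a non-null rule. As in Example 1, a negative rule cancels the influence of its positive partner. Levels make negation compatible with cycles, as they do in stratified logic programs [1].

A *plan* $\rho$ assigns an available rule $\rho_j$ to every $j$, with all but finitely many rules null. Its weight $w(\rho)$ is the product of the weights of its rules. If $Z_j$ is the total weight of the rules available for $j$, then
$$Z:=\sum_\rho w(\rho)=\prod_jZ_j,\qquad 1\le Z\le e^{2\delta}\le\frac1{1-\varepsilon}.$$

In part 1 put $\mu=1-\varepsilon$, and in part 2 put $\mu=1/Z$. The latter is computable, because $W$ is then decidable and omitting the labels numbered $n$ or higher changes $\log Z$ by at most $2^{-n}$. The set of plans is c.e., so in both cases $\mu w$ is an enumerable semi-measure. Our program $\mathsf T$ has two steps.

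1. Sample a plan $\rho$ with probability $\mu w(\rho)$.
2. Execute $X_j:=\rho_j(X)$ for the non-null rules, in order of decreasing level.

**Lemma 2.** Let $\rho$ be a plan, let $U\subseteq\mathbb N$ be arbitrary, and let $z\in\Omega$ vanish on $U$. Exactly one $x\in\Omega$ agrees with $z$ outside $U$ and satisfies $x_j=\rho_j(x)$ for all $j\in U$. Step 2 ends in this state when it starts from $z$ and writes outside $U$ are ignored.

*Proof.* A rule of level $v$ is either constant or tests whether some $X_i$ equals $v+1$. If $i\notin U$, the answer is fixed by $z$. If $i\in U$, the answer can be yes only when $\rho_i$ has level $v+1$, and in that case $\rho_i$ has already been executed. So each test, when performed, gives the same answer as in the final state. The final state is therefore a solution.

Any two solutions agree outside $U$ and on the variables with null rules. The same observation shows, by downward induction on $v$, that they agree on the variables whose rules have level $v$. □

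**Proposition 2.** $\mathsf T$ has causal graph $G$ and satisfies (E1) and (E2), with $h=\mu Z$.

*Proof.* Step 1 does not touch the variables and step 2 always halts, which gives (E1). Given halting, the plan has distribution $w(\rho)/Z$. The rules $\rho_j$ are thus independent, each chosen in proportion to its weight.

When only $X_j$ is free, it ends with the value $\rho_j(x)$. So $K_j(u\mid x)$ is the probability, given halting, that $\rho_j(x)=u$. For $u\ge1$, pairing each negative rule with its positive partner gives
$$Z_jK_j(u\mid x)=t_{(j,u)}+\sum_{(i,j,m)\in W}t_{(j,u,i,m)}+\sum_{(i,j,m)\notin W}t_{(j,u,i,m)}\,[x_i=u+1],\tag{3}$$
where the sums are over $i\neq j$ and $m$. The remaining probability belongs to $u=0$.

If $i\to j$ is not in $G$, then $x_i$ does not occur in (3). If it is in $G$, changing $x_i$ from $0$ to $2$ strictly increases $K_j(1\mid x)$. Hence the causal graph is $G$.

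By Lemma 2, a state $x$ that agrees with the intervention is the output iff $\rho_j(x)=x_j$ for all $j\in U$. Independence of the rules now gives (E2). □

Thus $h\ge1-\varepsilon$ in part 1 and $h=1$ in part 2. The last paragraph of the proof does not need $U$ to be computable. For every $U\subseteq\mathbb N$ and every $z\in\Omega$ we therefore have
$$\sum_{\substack{x\in\Omega\\ x=z\text{ outside }U}}\ \prod_{j\in U}K_j(x_j\mid x)=1.\tag{4}$$

### 3.3 D-separation and Independence

It remains to prove (E3). A *tail* for a collider is a directed walk from it to $C$, possibly of length zero. The following reduction is familiar for acyclic graphs. We give a proof that allows cycles.

**Lemma 3.** If an open walk joins distinct vertices $a$ and $b$, then so does an open path with tails such that:

- each tail is a path that meets $C$ only at its last vertex;
- each tail meets the open path only at its own collider;
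- different tails are disjoint.

*Proof.* Choose an open walk from $a$ to $b$, with a tail for every collider occurrence, so that the sum of all their lengths is least. The first condition follows at once.

Suppose a vertex $u$ occurs twice on the walk. Delete the intervening segment and merge the two occurrences. If the merged occurrence is a non-collider, then so was one of the old ones, and $u\notin C$. If it is a collider and so was an old occurrence, keep that occurrence's tail. In the remaining case, both end edges of the deleted segment point away from $u$. Following the segment to its first collider, and then that collider's tail, supplies a tail for $u$. In every case the total length falls. So the walk is a path.

Suppose the tail of $c$ meets the path at $u\ne c$. Replace the segment between $c$ and $u$ by the piece of the tail from $c$ to $u$. The vertices of this piece before $u$ are outside $C$, and they become non-colliders. If $u$ is now a collider, give it the rest of the tail. Otherwise it was already a non-collider. Again the total length falls.

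Finally, suppose the tails of distinct colliders $c,c'$ meet at $u$, which must lie off the path. Replace the segment between them by $c\to\cdots\to u\leftarrow\cdots\leftarrow c'$, and give $u$ the rest of one tail. This also yields an open walk of smaller total length. □

**Proposition 3.** $\mathsf T$ satisfies (E3).

*Proof.* Fix an intervention $(I,z)$. All graphical notions below refer to $G[U]$.

*Separation implies independence.* Suppose $C$ d-separates $A$ from $B$. Let $D$ be the set of vertices with a descendant in $A\cup B\cup C$. By (1), the factors of (E2) with $j\in D$ do not depend on the coordinates in $U\setminus D$. Summing over those coordinates and applying (4) to $U\setminus D$ gives
$$Q(X_D=x_D)=\prod_{j\in D}K_j(x_j\mid x).\tag{5}$$

Call two vertices of $D\setminus C$ *linked* if both lie in $\{j\}\cup\mathrm{pa}(j)$ for some $j\in D$. Let $A'$ consist of $A$ and everything reachable from it by links, and let $B'=D\setminus(A'\cup C)$. We claim that $B\subseteq B'$.

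Otherwise a chain of links yields a walk in $D$ from $A$ to $B$ with no non-collider in $C$. Take such a walk with the fewest colliders. If one of them, $c$, has no descendant in $C$, then it has a descendant in $A$ or in $B$, say in $A$. Replace the part of the walk before $c$ by a directed path from $c$ to $A$, traversed backwards. This path lies in $D\setminus C$, and the number of colliders falls, which is impossible. So the walk is open, and Lemma 3 contradicts d-separation. This proves the claim.

With $z$ fixed, each factor in (5) is a function of $(x_{A'},x_C)$ alone or of $(x_{B'},x_C)$ alone. Hence $X_{A'}$ and $X_{B'}$ are independent given $X_C$, and so are $X_A$ and $X_B$.

*Connection implies dependence.* Suppose an open path joins $a\in A$ to $b\in B$. The path and tails supplied by Lemma 3 form a finite oriented tree $\tau$. Since $\tau$ is a tree, we can give its vertices positive integers $\ell(k)$ such that $\ell(i)=\ell(k)+1$ for every edge $i\to k$ of $\tau$.

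Let $E$ be the event that $X_k=\ell(k)$ for $k\in C\cap\tau$ and $X_k=0$ for $k\in C\setminus\tau$. It specifies one value of $X_C$. For $u,u'\in\{0,1\}$, let $E_{uu'}$ be the event that $E$ holds, $[X_a\ne0]=u$, and $[X_b\ne0]=u'$.

Replace each weight $t_\lambda$ by an indeterminate $s_\lambda$, and let $F_{uu'}(s)$ be the total weight of the plans whose output lies in $E_{uu'}$. Then $Q(E_{uu'})=F_{uu'}(t)/Z$. If $X_A$ and $X_B$ were independent given $X_C$, the series
$$\Delta=F_{00}F_{11}-F_{01}F_{10}$$
would vanish at $t$.

A plan uses each label at most once, and each label belongs to at most two rules. So the monomials of $F_{uu'}$ are squarefree, and those of degree $d$ have coefficients in $[0,2^d]$. A monomial $s^\alpha$ splits into two squarefree ones in at most $2^{|\alpha|}$ ways. Its coefficient in either product therefore lies in $[0,4^{|\alpha|}]$, so $\Delta$ is tame. By Lemma 1 it suffices to show that $\Delta$ is not the zero series.

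Set $s_\lambda=1$ for the following finitely many labels, and $s_\lambda=0$ for all others:

- $(k,\ell(k))$ for each source $k$ of $\tau$;
- one label $(k,\ell(k),i,m)$ with $(i,k,m)\notin W$ for each edge $i\to k$ of $\tau$.

None of these labels has an available negative rule. Up to a common positive factor, $F_{uu'}$ is now the probability of $E_{uu'}$ when each vertex of $\tau$ chooses uniformly among the null rule and its retained rules, and all other free variables are $0$.

Say that $k$ is *on* if $X_k=\ell(k)$. Otherwise $X_k=0$. A source is on with probability $1/2$. A vertex with $d\ge1$ parents in $\tau$, of which $e$ are on, is on with probability $e/(d+1)$.

Along the path, $r+1$ sources alternate with $r$ colliders, for some $r\ge0$. Let $Y_0,\dots,Y_r$ indicate which sources are on. The set $C\cap\tau$ consists of the ends of the $r$ tails. Given $Y$, the events that $a$ is on, that $b$ is on, and that the end of the $q$th tail is on ($1\le q\le r$) depend on disjoint sets of choices. They are therefore independent, with probabilities
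$$pY_0,\qquad p'Y_r,\qquad \beta_qY_{q-1}+\gamma_qY_q$$
for positive constants $p,p',\beta_q,\gamma_q$. Summing over $Y$, we find that the matrix $(F_{uu'})$ is a positive multiple of
$$\begin{pmatrix}1&1-p\\0&p\end{pmatrix}\left(\prod_{q=1}^r\begin{pmatrix}0&\gamma_q\\ \beta_q&\beta_q+\gamma_q\end{pmatrix}\right)\begin{pmatrix}1&0\\1-p'&p'\end{pmatrix}.$$
Every factor is invertible, so $\Delta\neq0$. □

This completes the proof of Theorem 1.

### 3.4 Binary Variables

A *binary* program has variables ranging over $\{0,1\}$, as in [6, 7]. Interventions and Definition 2 are restricted accordingly.

**Proposition 4.** The causal graphs of binary programs are exactly the $\Sigma^0_2$ graphs. Those of almost surely halting binary programs are exactly the c.e. graphs.

*Proof.* The proof of Proposition 1 still applies. In the construction of §3.2, keep only the null rules and the rules of level $1$, and let them test whether $x_i=1$ in place of $x_i=2$. With only $X_j$ free, the order of execution is irrelevant. Equation (3) holds for $u=1$ with the new test, so the causal graph is $G$. □

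We do not claim that these binary programs are exact.

## 4 Programs That Always Halt

The deterministic programs used for [10, Prop. 2] diverge under many interventions. We now determine when divergence can be avoided altogether. The obstacle is that a total program can inspect only a bounded part of any given state.

**Lemma 4.** For a total program, binary or not, $\kappa_j(\cdot\mid x)$ is a finite table of rationals computable from $j$ and $x$. Moreover, from $x$ one can compute $N(x)$ such that:

1. if $x'$ agrees with $x$ below $N(x)$, then $\kappa_j(\cdot\mid x')=\kappa_j(\cdot\mid x)$ for all $j$;
2. if $j\ge N(x)$, then $\kappa_j(0\mid x)=1$.

*Proof.* By König's lemma, the tree of runs under any given intervention is finite, so it can be computed. This proves the first assertion.

Hold all variables at $x$, and let $N_0$ exceed the index of every variable visited in the resulting tree. Freeing a variable $X_j$ with $j\ge N_0$ does not change these runs, and $X_j$ keeps its initial value $0$. For each $j<N_0$, compute the tree in which only $X_j$ is free. Take $N(x)\ge N_0$ above every index visited in these finitely many trees. Changes at or above $N(x)$ affect none of the runs considered. □

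**Theorem 2.** Let $G$ be a graph.

1. $G$ is the causal graph of a total program iff $G$ is c.e. and some finite set of vertices meets every nonempty set $\mathrm{pa}(j)$.
2. $G$ is the causal graph of a total binary program iff $G$ is c.e. and, from each $n$, one can compute $n'>n$ and a finite list $D$ of edges of $G$ such that every edge outside $D$ points to a vertex with a parent in $[n,n')$.

In both cases the program can be chosen deterministic.

*Proof.* In both parts the graph of a total program is c.e., by Propositions 1 and 4.

*Part 1, necessity.* Let $S=[0,N(\mathbf 0))$, where $\mathbf 0$ is the all-zero state. Suppose $\mathrm{pa}(j)$ misses $S$. By (1), setting the coordinates in $S$ to zero does not change $\kappa_j(\cdot\mid x)$. By Lemma 4, the result equals $\kappa_j(\cdot\mid\mathbf 0)$. So $\kappa_j$ does not depend on $x$, and $j$ has no parents.

*Part 1, sufficiency.* Let $S$ be the finite set. Let $e_1,e_2,\dots$ be a computable list of the edges of $G$, with blank entries allowed. If $j$ has parents, let $p(j)$ be its first parent in $S$ to appear in the list.

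The program reads $x_k$ for each $k\in S$. If $x_k>0$ and $e_{x_k}$ is an edge $i\to j$, it computes $p(j)$ and reads $x_i$. It marks $j$ if $p(j)=k$ and $x_i>0$. After all reading is done, it sets the marked variables to $1$. This program is total.

A vertex without parents is never marked. For any other $j$, with only $X_j$ free, the result is $1$ exactly when $x_{p(j)}$ is the position of an edge $i\to j$ with $x_i>0$. This condition involves only parents of $j$. Conversely, suppose $e_n$ is $i\to j$. Set $x_{p(j)}=n$ and, if $i\ne p(j)$, set $x_i=1$. The result is $1$, and changing $x_i$ to $0$ makes it $0$.

*Part 2, necessity.* Choose $n'>n$ at least as large as $N(x)$ for all $2^n$ states supported in $[0,n)$. Let $D$ consist of the edges witnessed by two such states. These edges $i\to j$ have $i<n$ and $j<n'$, so $D$ is finite and can be computed.

Suppose $j$ has no parent in $[n,n')$. By (1), we may set the coordinates in this interval to zero without changing $\kappa_j(\cdot\mid x)$. By Lemma 4, we may then set all later coordinates to zero as well. So every edge into $j$ is witnessed by states supported in $[0,n)$, and belongs to $D$.

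*Part 2, sufficiency.* Iterating $n\mapsto n'$ from $0$ divides $\mathbb N$ into finite intervals $L_0,L_1,\dots$, with associated edge lists $D_0,D_1,\dots$. Using an enumeration of $G$, enlarge the lists computably so that they increase and exhaust the edges. Every edge outside $D_k$ still points to a vertex with a parent in $L_k$.

For an edge $e=(i\to j)$, let $k(e)$ be least with $e\in D_{k(e)}$. Let $M_e$ consist of $i$ together with the first enumerated parent of $j$ in each $L_k$ with $k<k(e)$. Let $\mathcal M_j$ be the set of distinct sets $M_e$ for edges $e$ into $j$, and define
$$f_j(x)=\bigl|\{M\in\mathcal M_j: M\subseteq\operatorname{supp}(x)\}\bigr|\bmod 2.$$

The program reads its initial state $x$ until it finds an interval $L_k$ on which $x$ vanishes. One exists because $x$ has finite support. If $M_e\subseteq\operatorname{supp}(x)$, then $M_e$ misses $L_k$, and hence $e\in D_k$. The program can therefore compute the finite set of all $j$ with $f_j(x)=1$. It sets those variables to $1$ and halts.

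With only $X_j$ free, the result is $f_j(x)$, which involves only parents of $j$. Conversely, given $i\to j$, choose $M\in\mathcal M_j$ minimal among the members containing $i$. Then $M$ is the only member of $\mathcal M_j$ contained in $M$ but not in $M\setminus\{i\}$. So $f_j$ differs on the states with these two supports. □

**Example 3.** The infinite chain $0\to1\to2\to\cdots$ is the causal graph of an exact, almost surely halting program, but of no total program. The star with edges $0\to j$ for all $j\ge1$ is the graph of a total program, but of no total binary program (take $n=1$). The graph with edges $i\to j$ for all $i<j$ is the graph of a total binary program (take $n'=n+1$).

## 5 A Note on Shared Random Bits

Icard asks whether every enumerable semi-measure can still be generated if no random bit may be a cause of two variables [10, §3.2]. The answer depends on how runs are compared.

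Say that the $n$th bit *affects* $X_i$ if, under some intervention, the program halts on two tapes that differ only at position $n$ and gives $X_i$ different values on them. We count a difference only when both runs halt. The definition in [10], read literally, also requires the two runs to consume equally many bits. We call that *strictly affecting*.

**Proposition 5.** Let $P$ be an enumerable semi-measure on $\Omega$.

1. $P$ is generated, without intervention, by a program in which no bit strictly affects any variable.
2. $P$ is generated, without intervention, by a program in which no bit affects two variables iff either $P(\Omega)<1$, or $P$ is a probability measure under which the variables are independent and all but finitely many are constant.

*Proof.* For part 1, run a sampler for $P$. If it returns the $k$th state in a fixed enumeration of $\Omega$, consume further bits until their total number is an odd multiple of $2^k$. Then write that state. Halting runs that consume equally many bits write the same state.

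For part 2, suppose first that $P(\Omega)<q<1$ with $q$ rational. Divide the tape computably into blocks of even length, long enough that the probabilities $\delta_k$ of a tie in block $k$ sum to at most $1-q$. Then $g_\ell=\prod_{k<\ell}(1-\delta_k)\ge q$ for all $\ell$.

Run a sampler for $P/q$, giving it the majority value of block $k$ as its $k$th bit and diverging on a tie. If it returns $x$ after $\ell$ blocks, use fresh bits to write $x$ with probability $q/g_\ell$, and otherwise diverge. Each halting string of the sampler of length $\ell$ now has probability $q2^{-\ell}$, so the output is distributed as $P$. One flip cannot reverse a strict majority in a block of even length. Hence no bit affects any variable.

Now let $P(\Omega)=1$. If $P$ has the stated product form, there is $N\geq 1$ such that $X_i=0$ almost surely for all $i\ge N$. Sample each $X_i$ with $i<N$ from the bits whose positions are congruent to $i$ modulo $N$.

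Conversely, suppose the sets $S_i$ of bits affecting $X_i$ are pairwise disjoint. Without intervention the program halts with probability $1$, so flipping a bit outside $S_i$ leaves $[X_i=u]$ unchanged almost everywhere. All Fourier–Walsh coefficients of this indicator that involve such a bit therefore vanish. Thus $X_i$ is almost surely a function of the bits in $S_i$, and the variables are independent.

Finally, fix a halting run that reads $n$ bits. At most $n$ of the sets $S_i$ meet $[0,n)$. Every other $X_i$ is independent of the event that this run occurs, and is constant on that event. So it is almost surely constant. □

The programs for part 1 and for $P(\Omega)<1$ write a state chosen without consulting the variables. Their causal graphs have no edges, yet their outputs can be perfectly correlated. So, on either reading, this restriction on random bits does not by itself make d-separation sound.

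## 6 Conclusion

The causal graphs that programs can define depend on what is required of their termination. Certain halting imposes a combinatorial condition that excludes even an infinite chain. Almost-sure halting gives precisely the c.e. graphs. Allowing any positive probability of divergence, however small, gives all $\Sigma^0_2$ graphs, and allowing more gives nothing further.

In the last two cases, with natural-number variables, the graph can also be made to describe the program's outputs. Under every intervention, and given halting, the output factors along the graph and has exactly the conditional independences that d-separation predicts.
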